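# Exact Identifiability of the Simplex Volume Minimization Criterion for Blind Hyperspectral Unmixing: Below the Purity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum volume enclosing simplex (MVES) recovers the $N$ endmembers of a noiseless hyperspectral scene when the uniform pixel purity level exceeds $1/\sqrt{N-1}$. This sufficient condition can be written with polynomial inequalities of degree $2N-2$ in the abundances. We determine what a necessary and sufficient condition requires. The least degree with which it can be written is $2^{N^{3/2+o(1)}}$, and both the upper and the lower bound are unconditional. We also prove that deciding identifiability is complete for the universal theory of the reals, and that the MVESs of a finite point set can form, up to homeomorphism, any compact semialgebraic set. The degree and hardness lower bounds hold at purity levels arbitrarily close to $1/\sqrt{N-1}$. As consequences, the MVES problem is $\exists\mathbb R$-complete, and identifiable data can be driven to a grossly wrong answer by noise of size $2^{-2^{\Omega(N)}}$.

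## 1 Introduction

Blind hyperspectral unmixing (HU) seeks the spectra of the materials in a scene, called endmembers, from pixels that are unknown convex combinations of them. Craig [2] proposed to take the vertices of the smallest simplex that contains the pixels. This minimum volume enclosing simplex (MVES) criterion is now also a standard tool in nonnegative matrix factorization [4].

Lin, Ma, Li, Chi and Ambikapathi [1] asked exactly when MVES identifies the endmembers. They proved that it suffices for the uniform pixel purity level $\gamma$ to exceed $1/\sqrt{N-1}$, and that the best pixel purity level must exceed the same number. Fu et al. [3] independently obtained sufficiency in the form of the sufficiently scattered condition. Later work has used this condition for a convex reformulation [5], established robustness to noise under it [6], and tested it by global optimization [7]; see [8] for a recent statistical treatment. None of these results characterizes the identifiable data.

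On the geometric side, Klee [9] showed that the facet centroids of an MVES lie in the convex hull of the data. Algorithms in two and three dimensions exploit finer information about the contacts [10, 11]. In general dimension the problem is NP-hard [12], and to our knowledge its exact complexity has been open. Universality theorems are known for nonnegative factorizations and nested polytopes [13, 14]. Those constructions use an outer polytope to confine the vertices. MVES has no outer polytope, so every equation must be enforced by the volume itself.

This paper determines the complexity of the exact identifiability condition. We first show that it is enough to compare the true simplex with competitors whose facets have only $O(N^{3/2})$ degrees of freedom in total. This gives an exact criterion of degree $N^{O(N^{3/2})}$, whatever the number of pixels. A construction based on finite affine planes shows that every exact criterion needs degree $2^{\Omega(N^{3/2})}$. We then show that MVES can simulate arbitrary polynomial equations. Both constructions work with $\gamma$ arbitrarily close to $1/\sqrt{N-1}$.

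Section 2 sets up the problem. Section 3 states the results, Section 4 proves them, and Section 5 concludes. Three lemmas are proved in the appendix.

*Notations:* $\|\cdot\|$ is the Euclidean or Frobenius norm, $e_i$ is the $i$th unit vector, and $\mathbf 1$ is the all-one vector. We assume $N\ge3$ and write
$$\mathcal H=\{s\in\mathbb R^N\mid \mathbf 1^Ts=1\},\qquad \mathcal T_e={\rm conv}\{e_1,\dots,e_N\}.$$
The $i$th facet of $\mathcal T_e$ has centroid $c_i=(\mathbf 1-e_i)/(N-1)$ and direction space $\mathcal V_i=\{w\mid w_i=0,\ \mathbf 1^Tw=0\}$. The matrix $H_t=tI+(1-t)\mathbf 1\mathbf 1^T/N$ scales $\mathcal H$ by $t$ about $\mathbf 1/N$, and $\det H_t=t^{N-1}$.

## 2 Problem Statement

### 2.1 Preliminaries

For $\|E\|\le1/2$, the power series of the logarithm gives
$$\log\det(I+E)\le{\rm tr}E+\|E\|^2,\qquad \log\det(I+E)\le{\rm tr}E-\tfrac12{\rm tr}E^2+\|E\|^3. \tag{1}$$

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities. It contains NP, and $\forall\mathbb R$ is the class of its complements. We use four published results.

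**Fact 1** ([15]; [16, Theorem 10.5]). *Given a subspace $\mathcal V$ and finitely many vectors $v_l$, there is a $\kappa$ with the following property. For all $b_l$ such that $P=\{w\in\mathcal V\mid v_l^Tw+b_l\ge0\ \forall l\}$ is nonempty, any $w\in\mathcal V$ that violates each inequality by at most $t$ lies within $\kappa t$ of $P$. For rational $\mathcal V$ and $v_l$, one may take $\log\kappa$ polynomial in their encoding length.*

**Fact 2** ([17]). *Let $\Phi(S,x)$ be a Boolean combination of sign conditions on polynomials of degree at most $d\ge2$. Then $\exists x\in\mathbb R^k\,\Phi(S,x)$, $k\ge1$, is equivalent to such a combination in $S$ alone, of degree $d^{O(k)}$. This bound does not depend on the number of polynomials or of free variables.*

**Fact 3** ([18]). *It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution in $[1/2,2]^n$.*

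**Fact 4** (a case of [19]). *Let $n\ge2$, and let $g$ be an integer polynomial of degree at most $4$ with coefficients bounded in absolute value by $H\ge6n$. If the minimum of $g$ on $[1/2,2]^n$ is positive, then it is at least $(2^{4-n/2}4^nH)^{-n8^n}$.*

### 2.2 Blind HU Problem Setup

The pixels are $x_n=As_n$, $n=1,\dots,L$, where the endmember matrix $A$ has $N$ linearly independent columns. We call $S=[s_1,\dots,s_L]$ an *abundance matrix* if it has rank $N$ and its columns lie in $\mathcal T_e$. Its uniform pixel purity level [1] is
$$\gamma=\sup\big\{r\le1 \,\big|\, \{s\in\mathcal T_e\mid\|s\|\le r\}\subseteq{\rm conv}\,S\big\}.$$
We call $S$ *identifiable* if $\mathcal T_e$ is the only MVES of its columns in $\mathcal H$. By [1, Proposition 1], this is equivalent to exact and unique recovery of $A$.

### 2.3 Minimum-Volume Enclosing Simplex

We use the standard determinant formulation [20]. Let
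$$\mathcal F(S)=\{Q\in\mathbb R^{N\times N}\mid \mathbf 1^TQ=\mathbf 1^T,\ QS\ge0\}.$$
This set is a polytope, since $QS$ is column-stochastic and $S$ has rank $N$. The enclosing simplices are the sets $Q^{-1}\mathcal T_e$ with $Q\in\mathcal F(S)$ nonsingular, and their volumes are ${\rm vol}\,\mathcal T_e/|\det Q|$.

By Hadamard's inequality, a nonnegative $Q\in\mathcal F(S)$ with $|\det Q|\ge1$ is a permutation matrix. Hence
$$S\text{ is not identifiable}\iff\text{some }Q\in\mathcal F(S)\text{ has }|\det Q|\ge1\text{ and a negative entry.}\tag{2}$$

## 3 Main Results

### 3.1 The Exact Identifiability Condition

Given an enclosing simplex, let $d_i$ be $N-1$ minus the rank of the columns of $S$ that lie on its $i$th facet. Thus $d_i$ counts the directions in which that facet can pivot while keeping its contacts. We call $\sum_id_i$ the *defect* of the simplex. Klee's centroid condition alone allows a defect as large as $N(N-2)$.

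**Theorem 1.** *An abundance matrix is identifiable if and only if every enclosing simplex other than $\mathcal T_e$ with defect at most $h(N)=N+N\sqrt{2N}$ has larger volume than $\mathcal T_e$.*

A *criterion of degree $D$* for $N\times L$ abundance matrices is a finite Boolean combination of sign conditions on real polynomials of degree at most $D$ in the entries of $S$. The number of polynomials is unrestricted. A criterion is *exact* on a class of matrices if it holds for precisely the identifiable members of that class.

For example, $\gamma>1/\sqrt{N-1}$ is a criterion of degree $2N-2$. In its dual form (see [6]), it says that every inner facet normal $y$ of the cone generated by $S$ satisfies $y\ge0$ or $\mathbf 1^Ty>\|y\|$. These normals are cofactor vectors of $N-1$ columns of $S$.

**Theorem 2.**

*(a) For all $N$ and $L$ there is a criterion of degree $N^{O(N^{3/2})}$ that is exact on all $N\times L$ abundance matrices. The bound does not depend on $L$.*

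*(b) Let $q$ be a prime power and $N\ge3q^2$. There is an $L\le3N^2$ such that, for every $\eta_0>0$, any criterion that is exact on the $N\times L$ abundance matrices with*
$$\gamma\ge(1-\eta_0)/\sqrt{N-1}\tag{3}$$
*has degree at least $2^{(q-1)^3}$.*

Let $D(N)$ be the least degree that suffices for every $L$. Taking $q$ to be a power of two gives
$$\Omega(N^{3/2})\le\log D(N)\le O(N^{3/2}\log N).$$
Already $D(48)\ge2^{27}$, whereas the purity condition for $N=48$ has degree $94$.

### 3.2 Universality and Computational Complexity

Let $u=\frac2N\mathbf 1-e_1$. In the data space, $Au$ is the mirror image of the first endmember through the mean of the endmembers. A simplex with vertex $u$ is therefore a gross failure of unmixing.

**Theorem 3.** *Let $X\subset\mathbb R^n$ be a nonempty rational polytope given by inequalities, let the $\ell_{jk}$ be rational affine functions, and put*
$$V=\{x\in X\mid \ell_{j1}(x)\ell_{j2}(x)=\ell_{j3}(x)\ell_{j4}(x),\ j=1,\dots,J\}.$$
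*Given a rational $\eta_0>0$, one can compute in polynomial time a rational abundance matrix satisfying (3) whose set of MVESs is*
$$\{\mathcal T_e\}\cup\{\mathcal T_x\mid x\in V\}.$$
*Every $\mathcal T_x$ has the vertex $u$. The map from $x$ to the suitably ordered vertices of $\mathcal T_x$ is rational over $\mathbb Q$ and has a rational inverse, and $x\mapsto\mathcal T_x$ is a homeomorphism onto its image.*

**Theorem 4.** *Deciding whether a rational abundance matrix is identifiable is $\forall\mathbb R$-complete. For every fixed $\eta_0>0$, it remains $\forall\mathbb R$-hard under (3) and under the promise that either $S$ is identifiable or every MVES has the vertex $u$.*

The promise shows that the hardness is caused neither by ties with $\mathcal T_e$ nor by competitors close to it.

### 3.3 Further Discussion

Failure of the purity condition has a short certificate, namely one facet. By Theorem 4, no condition whose failure has polynomial-time checkable certificates can be equivalent to identifiability, unless ${\rm NP}=\exists\mathbb R$. The same constructions strengthen the NP-hardness result of [12].

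**Corollary 1.** *It is $\exists\mathbb R$-complete to decide whether a finite rational point set lies in a simplex of at most a given volume. Every nonempty compact semialgebraic set is homeomorphic to the set of MVESs of some finite rational point set. For every real algebraic number $\theta$, some finite rational point set has a unique MVES whose vertex coordinates generate $\mathbb Q(\theta)$.*

In particular, there is no formula in radicals for the MVES.

Above the threshold, [6] guarantees a noise tolerance that is polynomial in $1/N$ and in the purity margin. Identifiability alone gives nothing comparable.

**Corollary 2.** *There is a $c>0$ such that, for infinitely many $N$, there are abundance matrices $S,S'$ with the following properties. The matrix $S$ is identifiable and has encoding length polynomial in $N$. Corresponding columns of $S$ and $S'$ differ by at most $2^{-2^{cN}}$. Every MVES of $S'$ has the vertex $u$.*

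These are worst-case results, and they do not exclude simple criteria for particular abundance models. We leave open the logarithmic gap in the bounds on $\log D(N)$, and whether Theorem 4 holds when every pixel mixes only two or three endmembers.

## 4 Proof of the Main Results

### 4.1 Proof of Theorem 1

Necessity is immediate. Sufficiency rests on the following lemma, which is proved in Appendix A.

**Lemma 1.** *Let $W_i\subseteq\{w\in\mathbb R^N\mid w_i=0\}$ be subspaces, and let $W$ be the space of matrices whose $i$th row lies in $W_i$ for every $i$. If the form ${\rm tr}E^2$ is positive definite on a subspace of $W$ of codimension at most $N$, then $\dim W\le h(N)$.*

*Step 1:* We interpret the defect. Let $Q\in\mathcal F(S)$ be nonsingular, and put
$$W_i=\{w\mid w_i=0,\text{ and }w^TQs_n=0\text{ whenever }(Qs_n)_i=0\}.$$
Then $\dim W_i=d_i$. The directions of the smallest face of $\mathcal F(S)$ containing $Q$ are the matrices $EQ$ such that $\mathbf 1^TE=0$ and the off-diagonal part of $E$ lies in $W$. The column sums determine the diagonal of $E$. So the dimension of this face is $\dim W$, which is the defect.

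The second derivative of $\log|\det|$ in the direction $EQ$ is $-{\rm tr}E^2$. Suppose that it is negative definite on the face. The members of $W$ with zero column sums form a subspace of codimension at most $N$, and each gives a direction of the face. Lemma 1 then bounds the defect by $h(N)$.

*Step 2:* We remove degeneracy. Suppose that $S$ is not identifiable. By (2), some maximizer $Q_0$ of $|\det|$ on $\mathcal F(S)$ has an entry $(Q_0)_{ab}<0$. For $t>0$, let $Q_t$ maximize
$$\log|\det Q|+\langle G_t,Q\rangle$$
on $\mathcal F(S)$, where $\|G_t+te_ae_b^T\|\le t^2$.

Apply Sard's theorem to the gradient of $\log|\det|$ on the nonsingular part of the affine hull of each face. It allows us to choose $G_t$ so that all critical points of the perturbed objective on these hulls are nondegenerate. The Hessian at $Q_t$ is then negative definite on its smallest face. By Step 1, that face has dimension at most $h(N)$.

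*Step 3:* We let $t\to0$. Comparison with $Q_0$ gives $|\det Q_t|\to|\det Q_0|$ and $\langle G_t,Q_t\rangle\ge\langle G_t,Q_0\rangle$. The latter implies $(Q_t)_{ab}\le(Q_0)_{ab}+O(t)$.

There are finitely many faces, and they are closed. Hence a limit point of $Q_t$ is a maximizer that has a negative entry and lies in a face of dimension at most $h(N)$. Its simplex differs from $\mathcal T_e$, has defect at most $h(N)$, and has volume at most that of $\mathcal T_e$. $\blacksquare$

### 4.2 Data Sets with Two Candidate Simplices

The remaining proofs use data for which only $\mathcal T_e$ and the simplices near a mirror image of $\mathcal T_e$ can compete. Put
$$\sigma=\frac{2}{N(N-1)},\qquad \nu=N^{-3},\qquad U=I-\sigma(\mathbf 1-Ne_1)(\mathbf 1-Ne_1)^T .$$
The matrix $U$ is symmetric and orthogonal, with $U\mathbf 1=\mathbf 1$ and $Ue_1=u$. It reflects $\mathcal H$ in the hyperplane $s_1=1/N$. Its entries are $2/N-1$, $2/N$, $1-\sigma$ and $-\sigma$, so
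$$\sigma\le|U_{ij}|\le1-\sigma.\tag{4}$$

Let $\mathcal K=\mathcal T_e\cap U\mathcal T_e$. On $\mathcal H$ we have $(Us)_1=2/N-s_1$, and $(Us)_j=s_j+\sigma(Ns_1-1)$ for $j>1$. Thus $\mathcal K$ is the union of $\{s\in\mathcal T_e\mid1/N\le s_1\le2/N\}$ and its mirror image. It is the convex hull of the $3(N-1)$ points
$$\tfrac1Ne_1+(1-\tfrac1N)e_j,\qquad \tfrac2Ne_1+(1-\tfrac2N)e_j,\qquad U\big(\tfrac2Ne_1+(1-\tfrac2N)e_j\big),\qquad j>1.\tag{5}$$

A *configuration* is a tuple $Y=(Y_1,\dots,Y_N)$ of finite lists of points in $\mathcal H$. Let $S(Y,\eta)$ be the matrix with the following columns:

- the images of the points (5) under $H_{1-\eta}$;
- the points $(1-\nu)c_i+\nu e_j$ for $i\ne j$;
- the points $Uy$ for $y\in Y_1\cup\dots\cup Y_N$.

Call a matrix $R$ *locally feasible* for $Y$ if $\mathbf 1^TR=\mathbf 1^T$ and $(Ry)_i\ge0$ for all $i$ and all $y\in Y_i$.

**Lemma 2.** *Suppose that $0<\eta\le N^{-11}$ and that each $Y_i$ lies within distance $\nu$ of $c_i$. Then $S=S(Y,\eta)$ is an abundance matrix with $\gamma\ge(1-\eta)/\sqrt{N-1}$, and the following hold.*

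*(a) Up to row order, every $Q\in\mathcal F(S)$ with $|\det Q|\ge1$ is either $I$ or $RU$, where $R$ is locally feasible and $\|R-I\|\le N^6\eta$.*

*(b) If $R$ is locally feasible and $\|R-I\|\le\eta/N$, then $RU\in\mathcal F(S)$.*

We next choose $Y$ so as to prescribe how each facet may pivot. Let
$$P_i=\{w\in\mathcal V_i\mid v^Tw+b\ge0\text{ for all }(v,b)\in\mathcal I_i\}$$
be nonempty polyhedra. The inequalities are written with $v\in\mathcal V_i$ and scaled so that $\|v\|+2|b|\le\nu$. Set
$$Y_i=\{c_i\}\cup\{c_i+v+b(e_i-c_i)\mid(v,b)\in\mathcal I_i\}.\tag{6}$$
These points lie within $\nu$ of $c_i$. Call $R$ *tilted* if $\mathbf 1^TR=\mathbf 1^T$ and, for each $i$, its $i$th row is $\lambda_i(e_i+w_i)^T$ with $\lambda_i>0$ and $w_i\in P_i$.

**Lemma 3.** *Tilted matrices are locally feasible for (6). Let $\kappa$ be an error constant as in Fact 1 for all the $P_i$, and let $C=(N(1+\kappa))^a$, where $a$ is a sufficiently large absolute constant. If $R$ is locally feasible but not tilted, and $\|R-I\|\le1/C$, then some tilted $R'$ satisfies*
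$$\|R'-I\|\le C\|R-I\|,\qquad\det R'>\det R .$$

Lemmas 2 and 3 are proved in Appendices B and C.

### 4.3 Proof of Theorem 2(a)

By Theorem 1, the matrix $Q$ in (2) may be taken in a face of dimension $k\le h(N)$. Choose $N^2-k$ independent equations that define the affine hull of this face, and $N^2-k$ entries of $Q$ for which they can be solved. Cramer's rule gives $Q=\hat Q(S,x)/\Delta(S)$. Here $x\in\mathbb R^k$ lists the remaining entries, and $\hat Q$ and $\Delta$ are polynomials of degree $O(N^2)$.

Thus non-identifiability is a finite disjunction, over these choices, of the statements "$\Delta(S)\ne0$, and for some $x\in\mathbb R^k$ the matrix $\hat Q/\Delta$ satisfies the right side of (2)". After denominators are cleared, all degrees are $O(N^3)$. Fact 2 gives a criterion of degree $N^{O(h(N))}$. $\blacksquare$

### 4.4 Proof of Theorem 2(b)

We exhibit a piece of the boundary of the identifiable set, continue it analytically, and find a line that meets the continuation many times.

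Put $m=q-1$. Let $d_i=m$ for $i\le3m^2+3m$ and $d_i=0$ otherwise; note that $3m^2+3m<3q^2$. Let $\mathcal C$ be the affine space of configurations in which $Y_i$ has $k_i=N-1-d_i$ points. For $Y\in\mathcal C$, the matrix $S(Y,\eta)$ has at most $3N^2$ columns and is affine in $Y$.

Call $Y\in\mathcal C$ *centred* if each $Y_i$ has the form
$$(c_i+v_1,\dots,c_i+v_{k_i}),\qquad v_l\in\mathcal V_i,\qquad v_{k_i}=-\sum_{l<k_i}\mu_lv_l .$$
The centred configurations are the values $Y(\pi)$ of a polynomial map. Its argument $\pi$ collects all the $v_l$ and $\mu_l$ with $l<k_i$, and ranges over a real vector space.

To subspaces $W_i\subseteq\mathcal V_i$ of dimensions $d_i$ we *attach* a centred configuration as follows. Take every $\mu_l=1$, and let $v_1,\dots,v_{k_i-1}$ be a basis of $\mathcal V_i\cap W_i^\perp$, scaled so that all $k_i$ vectors have norm less than $\nu$. The points of $Y_i$ are then linearly independent and have mean $c_i$.

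*Step 1:* We find subspaces $W_i\subseteq\mathcal V_i$ of dimensions $d_i$ such that
$${\rm tr}E^2>0\quad\text{whenever }E\ne0,\ \mathbf 1^TE=0,\text{ and the off-diagonal rows of }E\text{ lie in the }W_i.\tag{7}$$

Divide the first $3q^2$ indices into three equal groups, numbered by $g\in\mathbb Z_3$. Label each group once by the points of $\mathbb F_q^2$ and once by its $q^2$ nonvertical lines, and order the lines. Give row $(g,\ell)$ a variable $x_{g\ell p}$ for each $p\in\ell$. Its off-diagonal entries are of two kinds:

- $x_{g\ell p}$ in column $(g+1,p)$, for each $p\in\ell$;
- $\pm\beta x_{g\ell p}$ in column $(g,\ell')$, for each other line $\ell'$ that meets $\ell$ at $p$. The sign is positive exactly when $\ell<\ell'$, and $\beta=1/(2N)$.

All other off-diagonal entries are zero. Let $y$ and $\beta z$ be the vectors of column sums of the entries of the first and second kind. The diagonal of $E$ is then $-(y+\beta z)$. Each $z_j$ is a signed sum of at most $N$ distinct variables, so $\|z\|\le N\|x\|$.

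Only entries of the second kind contribute to $\sum_{i\ne j}E_{ij}E_{ji}$. Since two lines meet at most once,
$${\rm tr}E^2=\|y+\beta z\|^2-\beta^2\sum_{g,p}\ \sum_{\substack{\ell\ne\ell'\\ \ell,\ell'\ni p}}x_{g\ell p}x_{g\ell'p}=\|y+\beta z\|^2+\beta^2(\|x\|^2-\|y\|^2).$$
We have $\|y\|^2\le2\|y+\beta z\|^2+\|x\|^2/2$, and therefore ${\rm tr}E^2\ge\beta^2\|x\|^2/2$.

Each of these rows ranges over a $q$-dimensional space, which meets $\mathcal V_i$ in dimension at least $m$. Choose $W_i$ of dimension $d_i$ inside that intersection, and put $W_i=\{0\}$ for $i>3q^2$. Then (7) holds.

*Step 2:* We locate a piece of the boundary. Let $Y(\pi_0)$ be attached to the subspaces of Step 1.

For $\pi$ near $\pi_0$, the convex hull of $v_1,\dots,v_{k_i}$ contains a ball of fixed radius about $0$ in their span. This has three consequences. The inequalities $v_l^Tw\ge0$ define a subspace $P_i\subseteq\mathcal V_i$ that depends continuously on $\pi$. Their error constant $\kappa$ is uniformly bounded. Finally, $c_i\in{\rm conv}\,Y_i$, so adjoining $c_i$ as in (6) does not change local feasibility.

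A tilted matrix $I+E$ has ${\rm tr}E=0$, because its off-diagonal entries sum to zero and $\mathbf 1^TE=0$. By (7) and continuity, ${\rm tr}E^2\ge c\|E\|^2$ for a fixed $c>0$. Lemma 3 and (1) now give an $r_0>0$ such that, for all $\pi$ near $\pi_0$,
$$R\text{ locally feasible for }Y(\pi),\quad\|R-I\|\le r_0\quad\Longrightarrow\quad\det R\le1.\tag{8}$$

Fix a positive $\eta\le\min\{\eta_0,N^{-11}\}$ with $N^6\eta<r_0$. Consider $S(BY(\pi),\eta)$, where $\mathbf 1^TB=\mathbf 1^T$ and $(B,\pi)$ is near $(I,\pi_0)$.

- If $\det B=1$, this matrix is not identifiable, by Lemma 2(b) with $R=B^{-1}$.
- If $\det B>1$, it is identifiable. Indeed, for any $R$ supplied by Lemma 2(a), we can apply (8) to $RB$ and obtain $0<\det R<1$, a contradiction.

*Step 3:* We continue the boundary analytically. Take a criterion that is exact under (3). Restrict its polynomials to $\mathcal C$ through $Y\mapsto S(Y,\eta)$, and discard those that vanish identically.

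Let $\det B=1$, with $(B,\pi)$ near $(I,\pi_0)$. The criterion fails at $BY(\pi)$ but holds at $H_tBY(\pi)$ for $t>1$ close to $1$. So one of the remaining polynomials vanishes at $BY(\pi)$.

The pairs $(B,\pi)$ with $\mathbf 1^TB=\mathbf 1^T$ and $\det B=1$ form a connected real-analytic manifold, since these $B$ form the special affine group of $\mathcal H$. On such a manifold, a finite product of analytic functions can vanish on an open set only if one factor vanishes everywhere. Hence there is a nonzero polynomial $p$ on $\mathcal C$, of degree at most that of the criterion, such that
$$p(BY)=0\quad\text{for all centred }Y\text{ and all }B\text{ with }\mathbf 1^TB=\mathbf 1^T,\ \det B=1.\tag{9}$$

*Step 4:* We construct configurations with many critical simplices. For $Y\in\mathcal C$, put
$$\mathcal A(Y)=\{R\mid\mathbf 1^TR=\mathbf 1^T,\ (Ry)_i=0\text{ for all }i\text{ and all }y\in Y_i\}.$$

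Call the first $3m^2$ indices *main*, and relabel them as $(g,a,b)\in\mathbb Z_3\times\{1,\dots,m\}^2$. Draw all arcs $(g,a,b)\to(g+1,b,c)$. There are no cycles of length one or two, and each arc lies in exactly one directed triangle. Number the triangles $\tau=1,\dots,m^3$. Call the next $3m$ indices *helpers*, and distribute the main indices among them, $m$ to each.

Define subspaces $W_i^\delta$ of dimensions $d_i$ as follows.

- For a main index $i$, take the span of $e_j-(1-4^\tau\delta^4)e_N$ over the arcs $i\to j$, where $\tau$ is the triangle of the arc.
- For a helper $i$, take the span of $e_j-e_N$ over its main indices $j$.
- For every other index, take $\{0\}$.

We have $W_i^0\subseteq\mathcal V_i$. Let $Y^0$ be attached to these subspaces. Obtain $Y^\delta$ by projecting each $Y_i^0$ onto $\{s\in\mathcal H\mid s_i=0,\ s\perp W_i^\delta\}$. Then $Y^\delta\to Y^0$ as $\delta\to0$. For small $\delta$, the set $\mathcal A(Y^\delta)$ consists of the matrices with unit column sums whose off-diagonal rows lie in the $W_i^\delta$.

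For $\delta>0$, take coordinates on $\mathcal A(Y^\delta)$ by writing $R_{ij}=\delta^2\xi_{ij}$ on the arcs and $R_{jj}=1-\delta^3\alpha_j$ on the main indices. The helper entries make these coordinates free. Let $\Xi=(\xi_{ij})$, and let $\xi_{\tau1},\xi_{\tau2},\xi_{\tau3}$ be the variables of triangle $\tau$. Block triangularity gives
$$\det R=\det\big(I+\delta^2\Xi-\delta^3{\rm Diag}(\alpha)\big)\Big(1+\delta^3\mathbf 1^T\alpha-\delta^6\sum_\tau4^\tau(\xi_{\tau1}+\xi_{\tau2}+\xi_{\tau3})\Big).$$
The matrix $\Xi$ has zero diagonal and ${\rm tr}\,\Xi^2=0$. So $\delta^{-6}\log\det R$ extends analytically to $\delta=0$, where it equals
$$-\tfrac12\|\alpha\|^2-\tfrac12(\mathbf 1^T\alpha)^2+\sum_\tau\big(\xi_{\tau1}\xi_{\tau2}\xi_{\tau3}-4^\tau(\xi_{\tau1}+\xi_{\tau2}+\xi_{\tau3})\big).$$
This function has $M=2^{m^3}$ nondegenerate critical points, given by $\alpha=0$ and $\xi_{\tau1}=\xi_{\tau2}=\xi_{\tau3}=\pm2^\tau$. Their values $\sum_\tau\mp2\cdot8^\tau$ are distinct.

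By the implicit function theorem, for small $\delta>0$ the function $\log\det$ has nondegenerate critical points $R_1,\dots,R_M$ on $\mathcal A(Y^\delta)$. They are close to $I$ and have distinct determinants.

The $N^2-\sum_id_i$ equations that define $\mathcal A(Y^\delta)$ are independent, because their solution set has dimension $\sum_id_i$. Hence $\mathcal A(Y)$ varies smoothly near $Y^\delta$. The $M$ critical points therefore persist for all $Y$ in an open neighbourhood of $Y^\delta$ in $\mathcal C$. Choose such a $Y$ with $p(Y)\ne0$.

*Step 5:* We count roots. We first check that each $R_lY$ is centred, which is Klee's centroid condition [9].

The points of $R_lY_i$ have $i$th coordinate zero. Let $w$ be orthogonal to them, with $w_i=0$, and put $E=e_iw^T-{\rm Diag}(w)$. Then $ER_l$ is a direction of $\mathcal A(Y)$, so criticality gives $0={\rm tr}E=-\mathbf 1^Tw$. It follows that $c_i$ is a linear combination, and hence an affine combination, of $R_lY_i$. The coefficients are close to $1/k_i$, since $R_lY$ is close to $Y^0$. In particular the last coefficient is nonzero, so $R_lY$ is centred.

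Put $t_l=(\det R_l)^{1/(N-1)}$. The matrix $B=H_{t_l}R_l^{-1}$ has unit column sums and determinant one. Applying (9) to $B$ and $R_lY$ gives $p(H_{t_l}Y)=0$.

The polynomial $t\mapsto p(H_tY)$ has degree at most $\deg p$, is nonzero at $t=1$, and has $M$ distinct roots. Thus $\deg p\ge2^{(q-1)^3}$. $\blacksquare$

### 4.5 Proof of Theorem 3

The main step is to make the volume compute a product of quadratic functions.

**Lemma 4.** *Let $\mathcal P$ be a nonempty rational polytope, given by inequalities, of vectors $\xi=(z_k,\alpha_k,\beta_k)_{k=1}^m$ with $\sum_kz_k=0$. Put $N=5m+1$ and*
$$F(\xi)=\prod_{k=1}^m(1+z_k+\alpha_k\beta_k).$$
*Given rational $\eta_0,\epsilon_0>0$, one can compute in polynomial time an $\epsilon\in(0,\epsilon_0]$ and a rational abundance matrix satisfying (3), with the following property. There are enclosing simplices $\mathcal T(\xi)$, $\xi\in\epsilon\mathcal P$, each having the vertex $u$ and the volume ${\rm vol}\,\mathcal T_e/F(\xi)^3$, such that every MVES is $\mathcal T_e$ or some $\mathcal T(\xi)$. The map $\xi\mapsto\mathcal T(\xi)$ is continuous and injective, and it and its inverse are rational over $\mathbb Q$.*

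*Proof of Lemma 4:* Split the indices $2,\dots,N$ into $m$ blocks $(k,1),\dots,(k,5)$. Put
$$P_{(k,1)}=\mathbb R\,(e_{(k,2)}-e_{(k,3)}),\qquad P_{(k,2)}=\mathbb R\,(e_{(k,1)}-e_{(k,4)}),\qquad P_{(k,j)}=\{0\}\quad(j\ge3).$$
Let $P_1$ be the image of $\epsilon\mathcal P$ under the injective linear map whose first coordinate is zero and whose $k$th block is
$$-(\alpha_k,\ 0,\ 3\beta_k,\ \chi_k,\ \alpha_k),\qquad\chi_k=3z_k-2\alpha_k-3\beta_k.$$
This block sums to $-3z_k$, so $P_1\subset\mathcal V_1$.

A tilted matrix $R$ has first column $e_1$. Its first row is therefore $(e_1+w)^T$, where $w$ encodes some $\xi\in\epsilon\mathcal P$. Deleting the first row and column leaves a block-diagonal matrix. With $k$ suppressed, each block is
$$\begin{bmatrix}1+\alpha-t'&t&-t&0&0\\ t'&1-t&0&-t'&0\\0&0&1+3\beta+t&0&0\\0&0&0&1+\chi+t'&0\\0&0&0&0&1+\alpha\end{bmatrix},$$
where $t$ and $t'$ are free. Its determinant is the product of the three numbers
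$$(1+\alpha)(1-t)-t',\qquad(1+\alpha)(1+3\beta+t),\qquad1+\chi+t'.$$
Their sum is $3(1+z+\alpha\beta)$, and they are positive when $\|R-I\|\le1/10$. In that range the arithmetic–geometric mean inequality gives
$$\det R\le F(\xi)^3,\tag{10}$$
with equality exactly when, in every block,
$$t=\frac{1+z+\alpha\beta}{1+\alpha}-1-3\beta,\qquad t'=z+\alpha\beta-\chi.$$
Let $R(\xi)$ be the tilted matrix with these values. Then $\|R(\xi)-I\|=O(\|\xi\|)$ for small $\xi$.

Scale the inequalities of the $P_i$ as required in (6) for $\epsilon=1$. Decreasing $\epsilon$ only shrinks their constant terms, so the constant $C$ of Lemma 3 does not depend on $\epsilon$. Choose a positive $\eta\le\min\{\eta_0,N^{-11}\}$ with $CN^6\eta\le1/10$. Then choose $\epsilon\le\min\{\epsilon_0,1\}$ so that $\|R(\xi)-I\|\le\eta/N$ on $\epsilon\mathcal P$. By Fact 1, polynomially many bits suffice for both numbers.

Take $S=S(Y,\eta)$ with $Y$ from (6), and let $\mathcal T(\xi)=UR(\xi)^{-1}\mathcal T_e$. This simplex encloses $S$ by Lemma 2(b). It has the stated volume, and it has the vertex $u$ because $R(\xi)e_1=e_1$.

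By Lemma 2(a), an MVES other than $\mathcal T_e$ comes from a locally feasible $R$ with $\|R-I\|\le N^6\eta$. Lemma 3 and (10) give $\det R\le\det R(\xi)$ for some $\xi\in\epsilon\mathcal P$, with equality only if $R=R(\xi)$. Optimality forces equality.

Finally, $\xi$ can be read linearly from the first row of $R(\xi)$, and distinct matrices this close to $I$ cannot differ by a row permutation. This proves the last assertion. $\blacksquare$

We now prove Theorem 3. By adding equations $x_i\cdot1=x_i\cdot1$, we may assume that every variable occurs among the $\ell_{jk}$.

For a new variable $\zeta\in[-1,1]$ and affine functions $\ell,\ell'$, consider the pair of triples
$$(\zeta,-\ell,\ell'),\qquad(-\zeta,\ell,\ell').\tag{11}$$
Their first coordinates cancel. Write $\zeta=\epsilon\omega$. After scaling by $\epsilon$, the pair contributes to $F$ the factor
$$1-\epsilon^4(\omega-\ell\ell')^2.$$

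For equation $j$, use one variable $\zeta_j$ and two pairs (11), formed from $(\ell_{j1},\ell_{j2})$ and from $(\ell_{j3},\ell_{j4})$. The resulting polytope $\mathcal P$ is an injective affine image of $X\times[-1,1]^J$, so its inequalities can be computed in polynomial time. Apply Lemma 4 with $\epsilon_0\le1/4$ so small that $\epsilon_0|\ell\ell'|\le1$ on $X$ for every pair.

Every pair then contributes a factor in $(0,1]$, so $F\le1$. Equality holds exactly when $x\in V$ and $\zeta_j=\epsilon\,\ell_{j1}(x)\ell_{j2}(x)$ for all $j$. The corresponding simplices are the required $\mathcal T_x$. $\blacksquare$

### 4.6 Proof of Theorem 4

Membership in $\forall\mathbb R$ follows from (2), since the determinant has polynomial-size arithmetic circuits.

For hardness, write an instance of Fact 3 in the form of Theorem 3, with residuals $f_j=\ell_{j1}\ell_{j2}-\ell_{j3}\ell_{j4}$. By Fact 4, we can compute a polynomially bounded integer $K$ such that, with $\bar y=4^{-2^K}$, unsolvability implies $\sum_jf_j^2\ge\bar y^2$ throughout $[1/2,2]^n$.

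Extend the construction of Section 4.5 by the following items:

- variables $y_1,\dots,y_K\in[0,1/4]$, with $y_0=1/4$, and equations $y_k\cdot1=y_{k-1}y_{k-1}$, whose residuals form a vector $g$;
- one more pair (11), with a new variable $\zeta_0=\epsilon\omega_0$ and $(\ell,\ell')=(y_K,1)$;
- the single triple $(0,\zeta_0/10,\zeta_0/10)$, which contributes $1+\epsilon^4\omega_0^2/100$.

If the instance is solvable, we can make every pair contribute $1$, with $\omega_0=y_K=\bar y$. Then $F>1$. By Lemma 4, $\mathcal T_e$ is not an MVES, and every MVES has the vertex $u$.

For the converse, observe that
$$|y_k-4^{-2^k}|\le\tfrac12|y_{k-1}-4^{-2^{k-1}}|+|g_k|,\qquad\text{so}\qquad|y_K-\bar y|\le2\|g\|.\tag{12}$$
Consequently $\omega_0^2\le3(\omega_0-y_K)^2+3\bar y^2+12\|g\|^2$. Using $\log(1+t)\le t$ and $(\omega-a)^2+(\omega-b)^2\ge(a-b)^2/2$, we obtain
$$\begin{aligned}\epsilon^{-4}\log F&\le-\tfrac12\sum_jf_j^2-\tfrac12\|g\|^2-(\omega_0-y_K)^2+\frac{\omega_0^2}{100}\\&\le\frac{3\bar y^2}{100}-\tfrac12\sum_jf_j^2.\end{aligned}\tag{13}$$
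If the instance is unsolvable, the right side is negative everywhere. Every $\mathcal T(\xi)$ is then larger than $\mathcal T_e$, and $S$ is identifiable. $\blacksquare$

### 4.7 Proof of Corollaries 1 and 2

For Corollary 1, add the point $H_{1-\eta}u$ to the data of Theorem 3. Its first coordinate is negative, so it lies outside $\mathcal T_e$. Its image under $U$ is $H_{1-\eta}e_1$, which has entries at least $\eta/N$ and norm at most one. Hence it lies in every $\mathcal T_x$.

The enlarged set therefore lies in a simplex of volume at most ${\rm vol}\,\mathcal T_e$ if and only if $V\ne\emptyset$. In that case its MVESs are exactly the $\mathcal T_x$. Dropping one coordinate turns the volume bound into the rational number $1/(N-1)!$. Hardness follows from Fact 3, and membership in $\exists\mathbb R$ follows as in Section 4.6.

A compact semialgebraic set can be triangulated. After barycentric subdivision, it is homeomorphic to
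$$\{x\ge0\mid\mathbf 1^Tx=1,\ x_ix_j=0\text{ for all non-edges }ij\}$$
for some graph. This set has the form $V$.

For an algebraic number $\theta$, use the equations $x_k\cdot1=x_1x_{k-1}$. Define $X$ by the minimal polynomial of $\theta$, which is linear in the $x_k$, and by a rational box that isolates $x_1=\theta$. Then $V$ is a single point whose coordinates generate $\mathbb Q(\theta)$.

For Corollary 2, apply the construction of Section 4.6, with a given $K$, to the equations $x_k\cdot1=x_{k-1}^2$, $k=1,\dots,K$, on
$$X_\theta=\{x\in[0,1/4]^{K+1}\mid x_0=1/4,\ x_K=\theta\},\qquad0\le\theta\le1/4.$$
Here $N=O(K)$. The parameter $\theta$ enters only the constant terms $b$ in (6), and it enters them affinely. We can therefore use one scaling of the inequalities, one $\eta$ and one $\epsilon$ for all $\theta$. Since $|b|\le\nu/2$ throughout $[0,1/4]$, each column is $8\nu$-Lipschitz in $\theta$, and $8\nu<1$.

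At $\theta=0$, the estimate (12) applied to $x$ gives $\sum_jf_j^2\ge\bar y^2/4$. Then (13) shows that the data are identifiable. At $\theta=\bar y=4^{-2^K}$ the equations are solvable, so every MVES has the vertex $u$. $\blacksquare$

## 5 Conclusion

Above the purity level $1/\sqrt{N-1}$, MVES always identifies the endmembers. We have shown that, arbitrarily close to that level from below, identifiability is as hard to decide as any universal statement over the reals. An exact criterion of degree $2^{N^{3/2+o(1)}}$ exists, and the exponent $3/2$ cannot be lowered. Simple necessary and sufficient conditions therefore require further assumptions on the abundances.

## Appendix

### A. Proof of Lemma 1

We first balance the rows and then compare a trace with a Frobenius norm. This strategy is borrowed from the rank bounds in [21, 22].

Let $W^0\subseteq W$ be the given subspace, and let $k=\dim W^0$. We may assume $k\ge1$. For an antisymmetric matrix $\theta$, put $\|E\|_\theta^2=\sum_{i\ne j}e^{\theta_{ij}}E_{ij}^2$. Then $|{\rm tr}E^2|\le\|E\|_\theta^2$ on $W$.

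Fix a basis of $W^0$ that is orthonormal for ${\rm tr}(EE')$. Let $f(\theta)$ be the log-determinant of its Gram matrix for $\|\cdot\|_\theta$. The function $f$ is smooth and nonnegative, so its gradient takes arbitrarily small values.

Define the leverage scores
$$p^0_{ij}=\max\{e^{\theta_{ij}}E_{ij}^2\mid E\in W^0,\ \|E\|_\theta=1\},$$
and define $p_{ij}\ge p_{ij}^0$ in the same way with $W$ in place of $W^0$. Then $\sum_{i\ne j}p^0_{ij}=k$, and $\partial f/\partial\theta_{ij}=p^0_{ij}-p^0_{ji}$ for $i<j$. Hence
$$\sum_{i\ne j}p_{ij}p_{ji}\ge\sum_{i\ne j}p^0_{ij}p^0_{ji}=\sum_{i\ne j}(p^0_{ij})^2-\|\nabla f\|^2\ge\frac{k^2}{N^2}-\|\nabla f\|^2.\tag{14}$$

Take $\theta$-orthonormal coordinates $x_i$ on each $W_i$. Then $e^{\theta_{ij}/2}E_{ij}=a_{ij}^Tx_i$, with $\|a_{ij}\|^2=p_{ij}$. The symmetric matrix $\Gamma$ of the form ${\rm tr}E^2$ has off-diagonal blocks $a_{ij}a_{ji}^T$ and zero diagonal blocks. Its eigenvalues $\lambda_l$ lie in $[-1,1]$ and sum to zero, and at most $N$ of them are negative. Therefore
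$$\sum_{i\ne j}p_{ij}p_{ji}=\|\Gamma\|^2\le\sum_l|\lambda_l|\le2N.$$
Letting $\|\nabla f\|\to0$ in (14) gives $k\le N\sqrt{2N}$. Since $\dim W\le k+N$, the lemma follows. $\blacksquare$

### B. Proof of Lemma 2

*Step 1:* We verify the basic properties and (b). By (4), every entry of $Uc_i$ is at least $\sigma/(N-1)\ge2\nu$. So if $y\in\mathcal H$ lies within $\nu$ of $c_i$, then every entry of $Uy$ is at least $\nu$. The same bound holds for $y_j$ with $j\ne i$. In particular, $S\ge0$.

The inscribed ball of $\mathcal T_e$ has centre $\mathbf 1/N$ and squared radius $1/(N(N-1))$. It is invariant under $U$, so it lies in $\mathcal K$. Thus $S$ has rank $N$, and
$$\gamma^2\ge\frac1N+\frac{(1-\eta)^2}{N(N-1)}\ge\frac{(1-\eta)^2}{N-1}.$$

For each column $s$ of $S$, we have $\|Us\|\le1$. Every entry of $Us$ is at least $\eta/N$, except possibly the $i$th entry when $Us\in Y_i$. Local feasibility covers the exceptional entries, and $\|R-I\|\le\eta/N$ covers the others. This proves (b).

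*Step 2:* We show that $Q$ in (a) is close to $I$ or to $U$. Let $\mathcal G$ be the set of the $2N$ rows of $I$ and $U$. They are unit vectors with entry sum one.

The matrix $Q'=QH_{1-\eta}$ is nonnegative on $\mathcal K$, has unit column sums, and satisfies $|\det Q'|\ge1-N\eta$. By Farkas' lemma, its rows are $\lambda_i\bar g_i$ with $\lambda_i>0$ and $\bar g_i\in{\rm conv}\,\mathcal G$. Since $\sum_i\lambda_i=N$, we have $\prod_i\lambda_i\le1$. The matrix $\bar G$ with rows $\bar g_i$ therefore satisfies $|\det\bar G|\ge1-N\eta$. Hadamard's inequality gives $\|\bar g_i\|\ge1-N\eta$ for every $i$.

Let $g_i\in\mathcal G$ carry the largest weight $\omega$ in $\bar g_i$. By (4), $\|\bar g_i\|^2\le1-\sigma(1-\omega)$. Hence
$$\|\bar g_i-g_i\|\le2(1-\omega)\le2N^3\eta.$$
The matrix $G$ with rows $g_i$ thus satisfies
$$|\det G|\ge1-3N^4\eta>\sqrt{1-\sigma^2}.$$
So no two of its rows have an inner product of absolute value at least $\sigma$. By (4), after reordering the rows, $G=I$ or $G=U$.

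From $(\lambda-\mathbf 1)^TG=\lambda^T(G-\bar G)$ we get $\|\lambda-\mathbf 1\|\le2N^4\eta$. It follows that $\|Q'-G\|\le4N^4\eta$. Also $\|Q-Q'\|\le2N\eta$, so $\|Q-G\|\le N^6\eta$. If $G=U$, then $R=QU$ has the properties stated in (a).

*Step 3:* Suppose that $G=I$, and write $Q=I+E$. Let $t_i$ be the mean of the off-diagonal entries in row $i$. The columns $(1-\nu)c_i+\nu e_j$ give
$$(1-\nu)t_i+\nu E_{ij}\ge0\qquad(j\ne i).$$
Averaging over $j$ gives $t_i\ge0$, and then $E_{ij}\ge-t_i/\nu$. Since $\mathbf 1^TE=0$,
$$\|E\|\le2\sum_{i\ne j}|E_{ij}|\le\frac{6(N-1)}\nu\sum_it_i=-\frac6\nu\,{\rm tr}E.$$
By (1), $0\le\log\det Q\le-\|E\|(\nu/6-\|E\|)$. But $\|E\|\le N^{-5}<\nu/6$, so $E=0$. $\blacksquare$

### C. Proof of Lemma 3

Write a matrix $R$ with positive diagonal as $\Lambda(I+Z)$, where $\Lambda$ is diagonal and $Z$ has zero diagonal. Decompose row $i$ of $Z$ as $w_i+t_i(\mathbf 1-e_i)$ with $w_i\in\mathcal V_i$. The inequalities of local feasibility for (6) become
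$$t_i\ge0,\qquad v^Tw_i+b+(1-b)t_i\ge0\quad\text{for }(v,b)\in\mathcal I_i.\tag{15}$$
Tilted matrices satisfy (15), with every $t_i=0$.

Now let $R$ be locally feasible but not tilted. Then $\tau=\mathbf 1^TZ\mathbf 1=(N-1)\sum_it_i$ is positive. By (15) and Fact 1, there are points $w_i'\in P_i$ with $\|w_i-w_i'\|\le2\kappa t_i$. The matrix $Z'$ with rows $w_i'$ satisfies
$$\mathbf 1^TZ'\mathbf 1=0,\qquad\|Z-Z'\|\le(1+\kappa)\tau\le N(1+\kappa)\|Z\|.$$

The column sums determine $\Lambda={\rm Diag}((I+Z)^{-T}\mathbf 1)$. Thus $R$ is a function $R(Z)$, and we put $\Psi(Z)=\log\det R(Z)$. On the set $\|Z\|\le1/(4N)$, the diagonal entries of $\Lambda$ lie in $[1/2,3/2]$. The first two derivatives of $R$ and $\Psi$ are bounded there by $N^{O(1)}$. On zero-diagonal matrices, the derivative of $\Psi$ at zero is $Z\mapsto-\mathbf 1^TZ\mathbf 1$.

We have $\|Z\|\le2\|R-I\|\le2/C$. For $a$ large enough, both $Z$ and $Z'$ lie in the set just described, and the mean value theorem gives
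$$\Psi(Z)-\Psi(Z')\le-\tau+N^{O(1)}\max\{\|Z\|,\|Z'\|\}\,(1+\kappa)\tau\le-\tau/2.$$
The matrix $R'=R(Z')$ is therefore tilted and has larger determinant than $R$. Moreover $\|R'-I\|\le N^{O(1)}\|Z'\|\le C\|R-I\|$. $\blacksquare$
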